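# The Price of Assuming Only Smooth Action Gaps in Average Reward MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

SCCAL⁺ [1] has regret $\widetilde O(T^{(2d+\alpha)/(2d+2\alpha)})$ in average reward MDPs on $[0,1]^d$ with bounded bias span and $\alpha$-Hölder rewards and transitions. We ask how much of this guarantee survives when the span is still bounded but only the *optimal action gaps* are Hölder. In this larger class, the exponent of SCCAL⁺ cannot be improved for any $d$ and $\alpha\le1$. For $d\le2\alpha$ it is exactly the minimax exponent, provided that the transitions are diffuse (a bounded-density condition). For $d>2\alpha$, without that condition, no algorithm attains it: the regret is $\widetilde\Omega(T^{1-2\alpha^2/((d+\alpha)(d+2\alpha))})$, so the exponent approaches 1 quadratically in the dimension. When the gaps are constant on $S$ known classes of states, the minimax regret with two actions, constant span and $T=\widetilde\Omega(S^3)$ is $\widetilde\Theta(S\sqrt T)$. The matching algorithm is not claimed to be computationally efficient.

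## 1 Introduction

An agent can learn in a large state space only if experience in one state carries over to others. In the undiscounted setting, this is usually ensured by assuming that nearby states have similar rewards and transitions [1, 2, 3]. Under this assumption and a bound $c$ on the bias span, Qian et al. [1] run an exploration bonus algorithm on $S$ aggregated states. They pay $\widetilde O(S\sqrt{AT})$ for estimation, and tuning $S$ gives regret $\widetilde O(T^{(2d+\alpha)/(2d+2\alpha)})$.

Their optimism argument suggests that less smoothness could suffice. It compares Bellman operators at a single function, the optimal bias $h^*$. The Bellman residuals at $h^*$ are the *optimal action gaps*, and expected regret is the expected sum of the gaps of the chosen actions, up to $\pm c$. Moreover, potential-based reward shaping [4] can destroy the smoothness of the model while leaving the gaps unchanged.

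In this paper we keep the span bound and require smoothness of the gaps alone. We obtain three results.

1. With two actions, gaps that are constant on $S$ known classes, and $T=\widetilde\Omega(S^3)$, the minimax regret is $\widetilde\Theta(S\sqrt T)$ (Thm. 1). The extra factor $\sqrt S$ in [1], which later work removed for finite MDPs [5, 6, 7], is necessary here.
2. For Hölder gaps, $d\le2\alpha$ and diffuse transitions, the minimax exponent is exactly that of SCCAL⁺ (Thm. 2).
3. For Hölder gaps, $d>2\alpha$ and unrestricted transitions, every algorithm is polynomially worse than the rate of SCCAL⁺ (Thm. 3).

The best earlier lower bound that we know for Hölder gaps is $T^{(d+\alpha)/(d+2\alpha)}$, inherited from contextual bandits [8]. In the Lipschitz case the exponents of $T$ compare as follows.

| $d$ | Earlier lower bound | SCCAL⁺ (smooth model) | Our lower bound (smooth gaps) |
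|---|---|---|---|
| 1 | $2/3$ | $3/4$ | $3/4$, tight if diffuse |
| 2 | $3/4$ | $5/6$ | $5/6$, tight if diffuse |
| $\ge3$ | $1-\frac1{d+2}$ | $1-\frac1{2d+2}$ | $1-\frac2{(d+1)(d+2)}$ |

Our hard MDPs depend on $T$ and have discontinuous dynamics. They limit how far the guarantees of [1] can be extended, and they do not show that SCCAL⁺ is optimal for smooth models. App. A discusses related work and the ideas we borrow.

## 2 Preliminaries

An MDP has a measurable state space $\mathcal S$, a set $\mathcal A$ of $A$ actions, and an initial distribution. Playing $a$ in $s$ produces a reward in $[0,1]$ with mean $r(s,a)$ and a next state with law $p(\cdot|s,a)$. The two may be correlated.

**Assumption 1.** *There are $g^*$ and a measurable $h^*$, with $sp(h^*)\le c$ for a known $c$, such that $h^*(s)+g^*=\max_a\{r(s,a)+p(\cdot|s,a)^{\mathsf T}h^*\}$ for all $s$.*

Then $g^*\in[0,1]$ is the optimal gain. The *gap function* is
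$$\gamma^*(s,a):=h^*(s)+g^*-r(s,a)-p(\cdot|s,a)^{\mathsf T}h^*.$$
It takes values in $[0,1+c]$ and satisfies $\min_a\gamma^*(s,a)=0$.

**Learning Problem.** The regret of an algorithm $\mathfrak A$ is $\Delta(\mathfrak A,T)=\sum_{t\le T}(g^*-r_t)$. The horizon $T$ is known. By the definition of $\gamma^*$,
$$r_t-g^*+\gamma^*(s_t,a_t)=\xi_t+h^*(s_t)-h^*(s_{t+1}),\tag{1}$$
where $\xi_t$ is a martingale difference whose conditional range has length at most $1+c$. We make one of the following two assumptions.

**Assumption 2** (Aggregated gaps). *Each $\gamma^*(\cdot,a)$ is constant on the classes of a known partition of $\mathcal S$ into $S$ sets.*

**Assumption 3** (Hölder gaps). *$\mathcal S=[0,1]^d$, and $|\gamma^*(s,a)-\gamma^*(s',a)|\le\rho\|s-s'\|_\infty^\alpha$ for known $\rho$ and $\alpha\in(0,1]$.*

The smoothness assumption of [1], with constant $\rho_L$, makes $r+p^{\mathsf T}h^*$ Hölder with constant $(1+c/2)\rho_L$. It therefore implies Asm. 3 with $\rho=(2+c)\rho_L$.

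We write $L:=\lceil\log_2(640T)\rceil$. Asymptotic notation hides constants that depend on $d$ and $\alpha$, and a tilde also hides logarithms.

## 3 OGE: optimism over gap functions

In this section we introduce Optimistic Gap Elimination (OGE) and analyze it under Asm. 2.

### 3.1 The Algorithm

Let $\mathcal G$ be the set of functions $\gamma:\mathcal S\times\mathcal A\to[0,1+c]$ that satisfy $\min_a\gamma(s,a)=0$ for all $s$ and obey Asm. 2 or Asm. 3, whichever is in force. This set is compact in the uniform norm. Put $\rho=0$ under Asm. 2, and
$$\sigma:=(1+c+\rho)\Big(1+\sqrt{\ln(4T^2/\delta)}\Big).$$
Episode $k$ occupies a time interval $I_k$ of length $n_k$.

> **For** episodes $k=1,2,\dots$ **do**
>
> 1. Let $V_k$ be the set of $(g,\gamma)\in[0,1]\times\mathcal G$ such that $\big|\sum_{t\in I_j}(r_t-g+\gamma(s_t,a_t))\big|\le\sigma\sqrt{n_j}$ for all $j<k$.
> 2. Choose $(g_k,\gamma_k)\in V_k$ with the largest $g_k$ (any candidate if $V_k$ is empty).
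> 3. Play actions with $\gamma_k(s_t,a_t)=0$. End the episode as soon as $\sum_{t\in I_k}(g_k-r_t)>11\sigma\sqrt{kn_k}$.

The algorithm estimates neither transitions nor values. Step 2 is a non-convex problem, and we do not know how to solve it efficiently.

### 3.2 Optimism

**Lemma 1.** *With probability at least $1-\delta/2$, every interval $I\subseteq[1,T]$ satisfies $|\sum_{t\in I}(r_t-g^*+\gamma^*(s_t,a_t))|\le\sigma\sqrt{|I|}$. On this event, $(g^*,\gamma^*)\in V_k$ and $g_k\ge g^*$ for all $k$.*

*Proof.* Sum (1) over $I$. The bias terms telescope to at most $c$ in absolute value. By the Azuma–Hoeffding inequality, $|\sum_I\xi_t|\le(1+c)\sqrt{|I|\ln(4T^2/\delta)}$ except with probability $\delta/(2T^2)$. There are at most $T^2$ intervals. ∎

### 3.3 Regret Analysis with Aggregated Gaps

**Theorem 1.** *(a) Under Asm. 1 and 2, with probability at least $1-\delta$,*
$$\Delta(\mathrm{OGE},T)=\widetilde O\big((1+c)SA\sqrt T\big).$$
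*(b) Let $T\ge6S^3L^2$. For every algorithm there is a finite MDP satisfying Asm. 1 and 2, with $A=2$ and $c=1$, in which $\mathbb E\,\Delta(\mathfrak A,T)\ge S\sqrt T/100$.*

The proofs are in App. E and App. C. An MDP that actually has $S$ states admits regret $\widetilde O(\sqrt{cSAT})$ for large $T$ [5, 6, 7]. An aggregation that preserves only the gaps thus costs a further factor $\sqrt S$. In $S$ and $T$, the result coincides with the bound of SCAL⁺ [1] at branching factor $\Gamma=S$.

## 4 Hölder gaps in continuous state space

We first describe how the hard instances are built, and then state the bounds.

### 4.1 The Hard MDPs

An MDP with bounded span can postpone a bounded amount of reward without changing its gaps. We use this to separate the reward that an action *earns* from the reward that the learner *sees*.

Let $\mathcal A=\{-1,+1\}$. Fix a finite family of *sites*, which are cubes in $[0,1]^d$ with disjoint interiors. A *history* is a sequence
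$$u_t=(x_1,a_1,y_1,\dots,x_{t-1},a_{t-1},y_{t-1},x_t),\qquad t\le T,$$
of sites, actions and binary rewards. Assign to each history its own point $\iota(u_t)$ in the interior of $x_t$. The same map $\iota$ is used for all instances of a family, so the state reveals nothing beyond the history.

**Definition 1.** *A* scheme *consists of:*

- *a measurable earned reward $f:\mathcal S\times\mathcal A\to[3/8,5/8]$, constant in $s$ on each site, with $F(s):=\max_af(s,a)$;*
- *a law for $x_1$ and laws for $x_{t+1}$ given $(u_t,a_t)$, all of which give $F$ the same mean $g$;*
- *target means $\mu_t=\mu(u_t,a_t)\in[0,1]$.*

*In its* ideal process, *the learner sees the state $\iota(u_t)$ and the reward $y_t\sim\mathrm{Bernoulli}(\mu_t)$. The* ledger *is $Z_t:=\sum_{\tau<t}(f(x_\tau,a_\tau)-\mu_\tau)$.*

**Lemma 2.** *Every scheme gives an MDP with the same site laws, $sp(h^*)\le1/2$ and $\gamma^*=F-f$, in which every algorithm satisfies*
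$$\mathbb E\,\Delta(\mathfrak A,T)\ge\mathbb E_{\rm ideal}\Big[\mathbb 1\Big\{\max_{t\le T}|Z_t|\le\tfrac18\Big\}\sum_{t\le T}\gamma^*(x_t,a_t)\Big].$$

The proof is in App. B. It remains to design ideal processes that reveal little and keep the ledger small.

### 4.2 Regret Analysis with Hölder Gaps

We call an MDP *$B$-diffuse* if $p(C|s,a)\le B\,\mathrm{vol}(C)$ for all $s$, $a$ and all dyadic cubes $C$ of side at least $1/T$. Transition densities bounded by $B$ suffice, and no continuity is needed.

**Theorem 2.** *Let $d\le2\alpha$, that is, $d=1$ and $\alpha\ge1/2$, or $d=2$ and $\alpha=1$.*

*(a) In every $B$-diffuse MDP satisfying Asm. 1 and 3, with probability at least $1-\delta$,*
$$\Delta(\mathrm{OGE},T)=\widetilde O\Big((1+c+\rho)A\sqrt B\;T^{\frac{2d+\alpha}{2d+2\alpha}}\Big).$$
*Without diffuseness, the bound is $\widetilde O\big((1+c+\rho)A\,T^{\frac12+\frac d{d+2\alpha}}\big)$.*

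*(b) For all large $T$ and every algorithm, there is a $2^d$-diffuse MDP satisfying Asm. 1 and 3, with $A=2$ and $c=\rho=1$, in which*
$$\mathbb E\,\Delta(\mathfrak A,T)=\Omega\Big(T^{\frac{2d+\alpha}{2d+2\alpha}}/\ln T\Big).$$
*The logarithm can be dropped if $d<2\alpha$.*

**Proof sketch of (b)** (see App. C). Each of $S$ cells has an unknown gap of order $\varepsilon$. The environment pays immediately what a Bayesian observer would predict. It collects the prediction errors for $S$ steps and spreads their sum over the next $S$ steps. One cell then influences a reward by only about $\varepsilon/S$, so identifying its best action takes $S^2/\varepsilon^2$ steps. Since the errors are centered, the ledger has size about $\varepsilon\sqrt S$. With $S\asymp\varepsilon^{-d/\alpha}$, this is bounded exactly when $d\le2\alpha$.

Beyond this threshold, a different construction gives a stronger bound.

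**Theorem 3.** *Let $d>2\alpha$. For all large $T$ and every algorithm, there is an MDP satisfying Asm. 1 and 3, with $A=2$ and $c=\rho=1$, in which*
$$\mathbb E\,\Delta(\mathfrak A,T)=\Omega\Big(T^{\,1-\frac{2\alpha^2}{(d+\alpha)(d+2\alpha)}}\big/\ln^2T\Big).$$

This exponent exceeds $\frac{2d+\alpha}{2d+2\alpha}$ precisely when $d>2\alpha$. For Lipschitz gaps, average regret $\epsilon$ requires $\epsilon^{-\Omega(d^2)}$ steps. For Lipschitz models, SCCAL⁺ needs $\epsilon^{-O(d)}$.

**Proof sketch** (see App. D). The learner cycles through $m$ trees, each with one good leaf among $m$. Missing that leaf costs $\eta$. In the ideal process all rewards are fair coins, so lucky guesses accumulate in the ledger at a rate of about $\eta/m$. The environment takes this credit back by sending the learner to small cells with gaps $\varepsilon\approx\eta/m$.

Such steering could reveal that a guess was lucky. To prevent this, each steering decision uses a fresh pair of cells, of which a secret one has a nonzero gap. The pair acts as a one-time pad. A Hölder function has room for $\varepsilon^{-d/\alpha}$ pads, and each lasts about $1/\varepsilon$ steps.

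## 5 Conclusion

With a known span bound, smooth gaps alone yield the rate of SCCAL⁺ for diffuse MDPs with $d\le2\alpha$, and that rate is then optimal. For $d>2\alpha$ and unrestricted transitions, no algorithm reaches it.

Several questions remain open. Without diffuseness, the exponent for $d=\alpha=1$ lies between $3/4$ and $5/6$, and we do not know whether an exponent below 1 is attainable for $d\ge2\alpha$. We have not determined the optimal dependence on $A$ and $c$, or whether the upper bounds can be achieved in polynomial time.

---

**Structure of the appendix.** App. A reviews earlier work. App. B turns schemes into MDPs. App. C and D prove the lower bounds, and App. E proves the upper bounds. App. F collects two facts from probability theory.

## A Related Work

The regret bounds of [1, 2, 3, 9] for continuous average reward MDPs assume a smooth model. In the episodic setting, Dong et al. [10] need only an aggregation that approximately preserves optimal action values. Preserving gaps is weaker, since it leaves the state values unconstrained. Modeling the gaps alone is an established approach to dynamic treatment regimes [11]. We know of no earlier regret bound for average reward MDPs under Asm. 2 or Asm. 3.

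The construction closest to App. C is the multitask bandit of Cohen et al. [12], in which only the sum of the losses of several tasks is observed. Our testing step follows the same pattern. Rewards that arrive late and mixed together are studied in [13, 14]. The additional issue here is the span constraint. Postponing whole rewards needs span $\varepsilon S$, which covers only $d\le\alpha$. Postponing prediction errors needs span about $\varepsilon\sqrt S$.

In App. D, gaps of size about $\eta/m$ conceal gaps of size $\eta$ on $m^2$ cells. This resembles the square-root amplification of misspecification in linear bandits [15]. Our concealing perturbation must itself be Hölder, so it holds a limited number of secret bits, which we spend as one-time pads [16].

OGE combines optimistic elimination and a determinant argument, as in [17, 18], with a reward-shortfall stopping rule similar to that of [19].

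## B From schemes to MDPs

**Proof of Lem. 2.** For $t\le T$, let $z_t$ be $Z_t$ clipped to $[-1/8,1/8]$, and put $z_{T+1}:=0$. Note that $z_t$ is a function of $u_t$, and $z_{t+1}$ is a function of $(u_t,a_t)$.

In state $\iota(u_t)$, action $a_t$ yields a Bernoulli reward $y_t$ with mean
$$f(x_t,a_t)+z_t-z_{t+1}\in[1/8,7/8].$$
For $t<T$, the next state is $\iota(u_{t+1})$, with $x_{t+1}$ drawn as in the scheme. For $t=T$, the process restarts from the initial distribution, which is the law of $\iota(x_1)$. A point $s$ that encodes no history gives mean reward $f(s,a)$ and also restarts.

Define $h(s)=F(s)+z(s)$, where $z(\iota(u_t))=z_t$ and $z=0$ elsewhere. Every site law gives $F$ the mean $g$, so
$$r(s,a)+p(\cdot|s,a)^{\mathsf T}h=f(s,a)+z(s)+g.$$
Hence $(g,h)$ solves the optimality equation, the gaps are $F-f$, and $sp(h)\le1/2$.

The states $s_1$ and $s_{T+1}$ have the same law. By (1), the expected regret therefore equals the expected sum of the gaps. A sequence $(u_T,a_T)$ along which $\max_{t\le T}|Z_t|\le1/8$ has the same probability in the MDP and in the ideal process. All other sequences contribute nonnegative gaps. ∎

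The same proof applies when the state space is just the finite set of histories.

**Hölder gaps.** For a cube $Q$ of side $w$, let
$$b_Q(s):=\min\{1,\ 4\,\mathrm{dist}_\infty(s,\mathbb R^d\setminus Q)/w\}.$$
This function equals 1 on the *core* of $Q$, the concentric cube of side $w/2$. It satisfies $|b_Q(s)-b_Q(s')|\le(4/w)^\alpha\|s-s'\|_\infty^\alpha$. A sum of nonnegative functions with disjoint supports equals their maximum. So, for cubes with disjoint interiors,
$$\sum_Q\beta_Qb_Q\ \text{ is $\alpha$-Hölder with constant 1 whenever }0\le\beta_Q\le(w_Q/4)^\alpha.\tag{2}$$

In App. C and D, the instance is drawn from a prior that does not depend on the algorithm. By conditioning on its internal randomness, we may assume that the algorithm is deterministic.

## C Postponing prediction errors (Thm. 1(b) and 2(b))

**Proposition 1.** *Let $S\le T$ and $0<\varepsilon\le\min\{S/(10\sqrt T),\,1/(23L\sqrt S)\}$. Suppose that the sites form $S$ groups of equal size and are drawn independently and uniformly. For $\theta\in[-1,1]^S$, let $f_\theta(x,a)=\frac12+\varepsilon a\theta_i$ on the sites of group $i$. There are target means such that every algorithm has expected regret at least $\varepsilon T/10$ in the MDP of Lem. 2, for some $\theta$.*

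*Proof.* Let $X_t$ be the group of $x_t$. The gap at time $t$ is $2\varepsilon|\theta_{X_t}|$ if $a_t\theta_{X_t}<0$, and zero otherwise. Let the prior $\nu$ have density proportional to $e^{-\|\theta\|_2^2/2}$ on $[-1,1]^S$. Then $\mathbb E|\theta_i|\ge e^{-1/2}/2\ge0.3$.

**Step 1: the target means.** Divide time into blocks of $S$ steps, the last possibly shorter. Put $W_0=0$. For $t$ in block $j$, define recursively
$$\mu_t(\theta)=\frac12+\varepsilon a_t\hat\theta^j_{X_t}+\frac{W_{j-1}(\theta)}S,\qquad W_j(\theta)=\varepsilon\sum_{\tau\in\text{block }j}a_\tau\big(\theta_{X_\tau}-\hat\theta^j_{X_\tau}\big).$$
Here $\hat\theta^j$ is the mean of the probability measure
$$\nu_j(d\theta)\ \propto\ \nu(d\theta)\prod_{\tau\text{ before block }j}\mu_\tau(\theta)^{y_\tau}(1-\mu_\tau(\theta))^{1-y_\tau}.$$
It is a function of the history alone. We have $|\mu_t-\frac12|\le3\varepsilon\le\frac14$.

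In the ideal process, $\nu_j$ is the posterior at the start of block $j$, because the conditional laws of sites and actions do not involve $\theta$. For a fixed history, each $\mu_\tau$ is affine in $\theta$. The likelihood is therefore log-concave, and Fact 2 applies to $\nu_j$.

**Step 2: the ledger stays small.** Let $W_{j,k}$ be the sum of the first $k$ terms of $W_j$. By induction, the ledger after $k$ steps of block $j$ is $W_{j,k}+(1-k/S)W_{j-1}$. It suffices to show that all $|W_{j,k}|$ are at most $1/16$.

Let $N_{j,i}$ be the number of visits to group $i$ in block $j$. There are at most $2T$ pairs $(j,i)$. By Fact 1, all $N_{j,i}$ are at most $L$ except with probability $12Te^{-L}$.

Fix a block $j$ and condition on the history before it. Consider a reference process in which the term $W_{j-1}/S$ is omitted from the reward means of this block. In that process, the trajectory of the block is independent of $\theta\sim\nu_j$. Given that trajectory,
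$$W_{j,k}=\varepsilon\langle v,\theta-\hat\theta^j\rangle$$
for a fixed vector $v$ with $\|v\|_2^2\le\sum_iN_{j,i}^2$. If all counts in the block are at most $L$, then $\|v\|_2^2\le SL$. Fact 2 then bounds the probability of $|W_{j,k}|>1/16$ by
$$2\exp\big(-1/(512\,\varepsilon^2SL)\big)\le2e^{-L}.$$

On the event $|W_{j-1}|\le1/16$, the likelihood ratio of the ideal block to the reference block is at most $(1+\frac1{4S})^S\le2$. This event holds in the first block that contains a violation. A union bound over the $T$ partial sums gives
$$\mathbb P_{\rm ideal}\Big(\max_{t\le T}|Z_t|>\tfrac18\Big)\le12Te^{-L}+4Te^{-L}\le\tfrac1{40}.\tag{3}$$

**Step 3: no sign is learned.** Let $\theta'$ be $\theta$ with coordinate $i$ negated. On any fixed history, for $t$ in block $j$,
$$|\mu_t(\theta)-\mu_t(\theta')|\le2\varepsilon N_{j-1,i}/S,$$
where $N_{0,i}=0$. Also $\mathbb EN_{j-1,i}^2\le2$. The KL divergence between Bernoulli laws with means in $[\frac14,\frac34]$ is at most 6 times the squared difference of the means. By the chain rule, the divergence between the two ideal processes is at most $48T\varepsilon^2/S^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

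The site $x_t$ is independent of the past. Given a site of group $i$, the probabilities of playing the wrong action under $\theta$ and under $\theta'$ thus sum to at least $1/2$. The prior is invariant under $\theta\mapsto\theta'$. So the expected gap at each step is at least $2\varepsilon\cdot0.3/4=0.15\varepsilon$.

The sum of the gaps never exceeds $2\varepsilon T$. By Lem. 2 and (3), the regret averaged over $\nu$ is at least $0.15\varepsilon T-2\varepsilon T/40=\varepsilon T/10$. ∎

**Proof of Thm. 1(b).** Use $S$ sites and the finite state space of histories, partitioned by the current site. Since $T\ge6S^3L^2$, Prop. 1 applies with $\varepsilon=S/(10\sqrt T)$. ∎

**Proof of Thm. 2(b).** Partition $[0,1]^d$ into $S=w^{-d}$ dyadic cubes $Q_i$ of side $w\asymp T^{-1/(2d+2\alpha)}$. Split each core into equal dyadic sites of side at most $\min\{w/4,1/T\}$. The cores have total volume $2^{-d}$, so drawing sites uniformly gives a $2^d$-diffuse MDP. Set
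$$f_\theta(s,a)=\frac12+\varepsilon a\sum_i\theta_ib_{Q_i}(s),\qquad\varepsilon=\min\Big\{\frac{(w/4)^\alpha}2,\ \frac S{10\sqrt T},\ \frac1{23L\sqrt S}\Big\}.$$
By (2), Asm. 3 holds with $\rho=1$.

The first two terms of the minimum have order $T^{-\alpha/(2d+2\alpha)}$. The third has order $T^{-d/(4d+4\alpha)}/L$. It is asymptotically larger if $d<2\alpha$, and smaller by a factor of order $L$ if $d=2\alpha$. Prop. 1 gives the claim. ∎

## D Steering with one-time pads (Thm. 3)

**Parameters.** Put $\kappa=d/\alpha>2$ and $C_0=16^d$. For $m=2^k$, define
$$\eta=(C_0m^2)^{-1/\kappa},\qquad\varepsilon=2L^2\eta/m=2\sqrt{C_0}\,L^2\eta^{1+\kappa/2}.$$
Choose the smallest $k\ge1$ for which $\varepsilon\le(64C_0T)^{-1/(1+\kappa)}$. Doubling $m$ divides $\varepsilon$ by at most 4. For large $T$, it follows that $\varepsilon\asymp T^{-1/(1+\kappa)}$, $k=O(L)$, and
$$\eta\asymp T^{-\frac2{(1+\kappa)(2+\kappa)}}\,L^{-\frac4{2+\kappa}}.\tag{4}$$
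In particular, $16\varepsilon m=32L^2\eta\le1$ for large $T$. Set
$$n=m\Big\lfloor\frac1{16\varepsilon m}\Big\rfloor,\qquad P=\Big\lceil\frac T{n(k+1)}\Big\rceil.$$
Then $1/32\le\varepsilon n\le1/16$. For large $T$, we also have $2P\le2+32\varepsilon T\le\varepsilon^{-\kappa}/C_0$.

A cube of side $1/2$ contains at least $(4w)^{-d}$ cubes of side $w\le1/2$ with disjoint interiors. We can therefore place $m^2$ cubes of side $4\eta^{1/\alpha}$ in $[0,\frac12]^d$, and $2P$ cubes of side $4\varepsilon^{1/\alpha}$ in $[\frac12,1]^d$. Their cores are the sites.

**The gaps.** Take $m$ complete binary trees of depth $k$, with edges labeled by actions. Give each internal node its own large cube. Label the small cubes $(j,0)$ and $(j,1)$ for $j\le P$. The instance is determined by the following independent uniform variables.

- A leaf $\lambda_i$ of each tree $i$. At each node on the path to $\lambda_i$, the action that leaves the path has gap $\eta$.
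- A bit $\beta_j$ and an action $e_j$ for each $j\le P$. At site $(j,\beta_j)$, the action $e_j$ has gap $\varepsilon$.

All other gaps at sites are zero. Extend these values to a function $\gamma$ using the bumps $b_Q$. By (2), it satisfies Asm. 3 with $\rho=1$, and $\min_a\gamma(s,a)=0$ everywhere. Put
$$f=\frac12+\frac\eta{k+1}-\gamma,\qquad\mu_t=\frac12.$$
Then $f\in[3/8,5/8]$, $F-f=\gamma$, and $F$ is constant. Any rule for choosing sites therefore gives a scheme.

**The sites.** A *round* has $k+1$ steps. In the first $k$ steps, the learner's actions lead it from the root of a tree to a leaf. The last step, the *pad step*, takes place at a small site. A *window* consists of $n$ rounds and cycles through the trees, using each $n/m$ times. The last window may be cut short at time $T$.

Let $Y_j$ be the ledger at the start of window $j$. All pad steps of that window use the site $(j,o_j)$, where
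$$o_j=\beta_j\ \text{ if }Y_j\ge0,\qquad o_j=1-\beta_j\ \text{ if }Y_j<0.$$
A traversal of tree $i$ is a *hit* if it ends at $\lambda_i$. Its total gap is 0 for a hit and exactly $\eta$ otherwise. So one round changes the ledger by
$$\eta\,\mathbb 1\{\text{hit}\}-(\text{gap of the pad step}).\tag{5}$$

**Lemma 3.** *In the ideal process, the trajectory is independent of $(\lambda,e)$.*

*Proof.* The rewards $y$ are fair coins and can be drawn in advance. Fix $(\lambda,e,y)$. Then $Y_j$ is a function of $\beta_1,\dots,\beta_{j-1}$, so the map $\beta\mapsto o$ is a bijection of $\{0,1\}^P$. Hence $o$ is uniform and independent of $(\lambda,e,y)$. For a deterministic algorithm, the trajectory is a function of $(o,y)$. ∎

**Lemma 4.** *In the ideal process, $|Z_t|\le1/8$ for all $t\le T+1$ with probability at least $1/2$.*

*Proof.* Condition on the trajectory. By Lem. 3, the variables $\lambda_i$ and $e_j$ remain independent and uniform.

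Consider the number of hits of tree $i$ in window $j$, divided by $n/m$. It lies in $[0,1]$, depends only on $\lambda_i$, and has mean at most $1/m$. By Fact 1, the window has at most $Ln/m$ hits, except with probability $6e^{-L}$.

Call a complete window $j$ *effective* if $e_j$ is played in at least half of its pad steps. These events are independent, and each has probability at least $1/2$. Thus, with probability at least $1-7T2^{-L}\ge1/2$, both of the following hold:

- in every window, hits add at most $q:=\eta Ln/m$ to the ledger;
- among any $L$ consecutive complete windows, one is effective.

We work on this event. Note that $Lq=\varepsilon n/2$.

*Lower bound.* By (5), a window with $Y_j<0$ subtracts nothing at the end of its rounds, and a window with $Y_j\ge0$ subtracts at most $\varepsilon n$ in total. By induction, the ledger is at least $-\varepsilon n$ at the end of every round.

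*Upper bound.* We show by induction that $Y_j\le Lq$. This is clear for $j\le L+1$. For larger $j$, consider the $L$ preceding windows. If one of them starts with a negative ledger, then $Y_j\le Lq$. Otherwise they all use the site with the nonzero gap, and one of them is effective. In that case,
$$Y_j\le Y_{j-L}+Lq-\varepsilon n/2=Y_{j-L}\le Lq.$$
So the ledger is at most $(L+1)q\le\varepsilon n$ at the end of every round.

During a traversal, the ledger stays within $\eta$ of its value at the start of the round. Therefore $|Z_t|\le\varepsilon n+\eta\le1/8$. ∎

**Proof of Thm. 3.** On the event of Lem. 4,
$$\sum_{t\le T}\gamma(x_t,a_t)=\frac{\eta T}{k+1}-Z_{T+1}\ge\frac{\eta T}{k+1}-\frac18.$$
By Lem. 2, some instance has expected regret at least half of this lower bound. Now use (4), $k=O(L)$ and $4/(2+\kappa)<1$, together with
$$\frac2{(1+\kappa)(2+\kappa)}=\frac{2\alpha^2}{(d+\alpha)(d+2\alpha)}.\qquad∎$$

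## E The analysis of OGE (Thm. 1(a) and 2(a))

We work on the event of Lem. 1. Let $K$ be the number of episodes. By optimism and the stopping rule,
$$\Delta(\mathrm{OGE},T)\le\sum_{k\le K}\big(11\sigma\sqrt{kn_k}+1\big)\le12\sigma K\sqrt T.\tag{6}$$
It remains to bound $K$.

**Lemma 5.** *Let $x_k=(x_k',x_k'')$ and $\theta_k$, for $k=1,\dots,m$, be vectors in $\mathbb R^D\times\mathbb R^{D'}$. Suppose that $\|\theta_k\|_2^2\le m$, that $|\langle x_j,\theta_k\rangle|\le1$ for $j<k$, and that $\langle x_k,\theta_k\rangle\ge2\sqrt m$. Then*
$$m\le D\ln\Big(1+\sum_k\|x_k'\|_2^2\Big)+\sum_k\|x_k''\|_2^2.$$

*Proof.* Let $\Lambda_k=I+\sum_{j<k}x_jx_j^{\mathsf T}$. Then $\theta_k^{\mathsf T}\Lambda_k\theta_k\le2m$, so Cauchy–Schwarz gives $x_k^{\mathsf T}\Lambda_k^{-1}x_k\ge2$. Thus $\det\Lambda_{k+1}\ge3\det\Lambda_k$, and $m\le\ln\det\Lambda_{m+1}$. By Hadamard's inequality, this determinant is at most the product of the diagonal entries. Bound each of the first $D$ entries by $1+\sum_k\|x_k'\|_2^2$, and use $\ln(1+u)\le u$ for the others. ∎

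**Errors of the candidates.** Let $m=\lfloor(K-1)/2\rfloor$, so that $K\le2m+2$. We may assume $m\ge1$. Below, $j$ and $k$ range over the episodes $m+1,\dots,2m$, all of which ended by the stopping rule. Define
$$\phi_k=(g_k-\gamma_k)-(g^*-\gamma^*),\qquad v_j(\phi)=\frac1{\sqrt{n_j}}\sum_{t\in I_j}\phi(s_t,a_t).$$
Then $|\phi_k|\le2+c$. Lem. 1, the definition of $V_k$ and the stopping rule give
$$|v_j(\phi_k)|\le2\sigma\quad(j<k),\qquad v_k(\phi_k)\ge11\sigma\sqrt m-\sigma.\tag{7}$$
The second inequality uses that $\gamma_k(s_t,a_t)=0$ throughout episode $k$.

**Decomposition over scales.** Suppose that Asm. 3 holds with $d\le2\alpha$, so $\alpha\ge1/2$. Let $\Pi_\ell$ replace a function, on each dyadic cube of side $2^{-\ell}$, by its value at the center. Put $\ell_1=\lfloor\log_2T\rfloor$ and $J=\ell_1+1$, and fix $0\le\ell_0\le\ell_1$.

Since $\phi_k$ is Hölder with constant $2\rho$, we have $|\phi_k-\Pi_{\ell_1}\phi_k|\le2\rho T^{-\alpha}\le2\sigma/\sqrt T$. So (7) gives
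$$|v_j(\Pi_{\ell_1}\phi_k)|\le4\sigma\quad(j<k),\qquad v_k(\Pi_{\ell_1}\phi_k)\ge8\sigma\sqrt m.\tag{8}$$

Write $\Pi_{\ell_1}\phi_k=\sum_{\ell=\ell_0}^{\ell_1}\phi_{k,\ell}$, where $\phi_{k,\ell_0}=\Pi_{\ell_0}\phi_k$ and $\phi_{k,\ell}=(\Pi_\ell-\Pi_{\ell-1})\phi_k$ for $\ell>\ell_0$. Then $|\phi_{k,\ell}|\le4\sigma\omega_\ell$, with $\omega_{\ell_0}=1$ and $\omega_\ell=2^{-\alpha\ell}$ otherwise.

Let $D_\ell=A2^{d\ell}$ and $\lambda_\ell=\omega_\ell\sqrt{JD_\ell/m}$. Let $N_j(C,a)$ count the steps of episode $j$ with state in $C$ and action $a$. Define vectors indexed by a level $\ell$, a cube $C$ of that level and an action $a$:
$$\theta_k(\ell,C,a)=\frac{\phi_{k,\ell}(C,a)}{4\sigma\lambda_\ell},\qquad x_j(\ell,C,a)=\frac{\lambda_\ell N_j(C,a)}{\sqrt{n_j}}.$$
Then $\|\theta_k\|_2^2\le m$ and $\langle x_j,\theta_k\rangle=v_j(\Pi_{\ell_1}\phi_k)/(4\sigma)$. By (8), Lem. 5 applies, with level $\ell_0$ as the first block. Writing
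$$R_\ell:=\sum_j\frac1{n_j}\sum_{C\text{ of level }\ell}\ \sum_aN_j(C,a)^2\le T,$$
we obtain
$$m\le D_{\ell_0}\ln(1+JD_{\ell_0}T)+\frac{JA}m\sum_{\ell_0<\ell\le\ell_1}2^{(d-2\alpha)\ell}R_\ell.\tag{9}$$
We will use that $m\le u+v/m$ implies $m\le u+\sqrt v$.

**Diffuse transitions.** For $t\ge2$, the state $s_t$ falls in a given cube of level $\ell\le\ell_1$ with conditional probability at most $B2^{-d\ell}$. Apply Fact 1 to each of the at most $T^2$ intervals and $2T^d$ cubes. With probability at least $1-\delta/2$, every interval of length $n$ visits every such cube at most $2Bn2^{-d\ell}+L'$ times, where $L'=1+\ln(4T^{d+2}/\delta)$.

Hence $R_\ell\le2BT2^{-d\ell}+mL'$. Since $d\le2\alpha$, (9) yields
$$m=\widetilde O\big(A2^{d\ell_0}+\sqrt{ABT}\,2^{-\alpha\ell_0}\big).$$
Taking $2^{\ell_0}\asymp T^{1/(2d+2\alpha)}$ gives $K=\widetilde O(A\sqrt B\,T^{d/(2d+2\alpha)})$.

**Arbitrary transitions.** Using only $R_\ell\le T$, (9) yields
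$$m=\widetilde O\big(A2^{d\ell_0}+\sqrt{AT}\,2^{(d/2-\alpha)\ell_0}\big).$$
Taking $2^{\ell_0}\asymp T^{1/(d+2\alpha)}$ gives $K=\widetilde O(AT^{d/(d+2\alpha)})$. Together with (6), these two bounds prove Thm. 2(a).

**Aggregated gaps.** Under Asm. 2, use a single level whose cells are the $S$ classes, with $J=1$ and $D=SA$. No approximation is needed, so (8) follows from (7). Lem. 5 gives $m\le SA\ln(1+SAT)$, and (6) proves Thm. 1(a). ∎

## F Results from probability theory

**Fact 1.** *Let $X_1,\dots,X_n\in[0,1]$ be adapted, with $\mathbb E[X_i\mid\text{past}]\le q_i$ for constants $q_i$ of sum $q$. Then $\mathbb P(\sum_iX_i>x)\le e^{(e-1)q-x}$. For $q\le1$, this is at most $6e^{-x}$.*

*Proof.* On $[0,1]$ we have $e^u\le1+(e-1)u$. Hence $\mathbb E\exp(\sum_iX_i)\le e^{(e-1)q}$, and Markov's inequality applies. ∎

**Fact 2.** *Let $\theta$ have density proportional to $e^{-\|\theta\|_2^2/2}G(\theta)$, where $G$ is log-concave with compact support. For every $v\ne0$ and $x>0$,*
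$$\mathbb P\big(|\langle v,\theta-\mathbb E\theta\rangle|>x\big)\le2e^{-x^2/(2\|v\|_2^2)}.$$

*Proof.* The Brascamp–Lieb inequality [20] states that $\mathrm{Var}\langle v,\theta\rangle\le\|v\|_2^2$ under every density of this form. Multiplying the density by $e^{u\langle v,\theta\rangle}$ preserves the form. The second derivative of $u\mapsto\ln\mathbb Ee^{u\langle v,\theta-\mathbb E\theta\rangle}$ is the variance under this tilted density, so it is at most $\|v\|_2^2$. The function is therefore at most $u^2\|v\|_2^2/2$, and the Chernoff bound finishes the proof. ∎
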